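\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\Res}{\operatorname{Res}}
\title{\textbf{Same-State Pairs Do Not Determine State-Dependent Gaussian Noise, but Triples Do}\\[2pt]
\large A Sharp View Count and a Revised Gauge Ledger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports a world state $Z\in\R^k$ with centered Gaussian noise of covariance $\Sigma(Z)$. We ask how many conditionally independent views of one state are needed to determine the field $\Sigma$ when the law of $Z$ is known. For Borel fields and every $k\ge3$, the answer is exactly three. We construct a continuum of fields, uniformly close to a constant, whose same-state pairs all have the same law. This settles the heteroscedastic identifiability question left open in Li's gauge ledger, in the negative. In a Gaussian world, a fully known noise field with no symmetry can leave an $O(k-3)$ gauge under pairs, while triples always reduce the gauge to the symmetries of the world and the field. For scalar noise the count is exactly two. It drops to one if the variance is twice continuously differentiable and grows to infinity along rays. The counterexamples come from convex integration applied to conditional laws.
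\end{abstract}

\section{Introduction}

Suppose a sensor is read twice in every scene, and its noise depends on the scene. The difference of the two readings is pure noise, and their mean locates the state. It seems that enough such pairs must reveal the noise covariance at every state. In one dimension they do. In three or more they need not, even when the noise is Gaussian and the distribution of states is known.

Most of the latent frame can be lost in this way. At $k=8$, a noise field with no symmetry can leave $10$ of the $28$ rotational degrees of freedom undetermined. At $k=384$ it can leave $72{,}390$ of $73{,}536$. A third reading fixes all of them.

The question comes from Li's analysis \cite{li} of a proof of the Platonic Representation Hypothesis for Joint-Embedding Predictive Architectures (JEPAs) \cite{bl}. Li lists calibrated heteroscedastic noise among the resources that can fix a frame. Proposition~3 of \cite{li} computes the remaining gauge as an intersection of stabilizers. It assumes that the heteroscedastic model is identifiable, and whether this holds in general is left open. We show that the answer depends on the number of views per state, and that the two views of a positive pair are one too few.

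There are four claims. All are proved at the population level, which is level L0 in the labeling of \cite{li}. The main one is C1.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\footnotesize
\textbf{C1 (L0).} For $k\ge3$, same-state pairs do not determine a Borel covariance field. Triples always do.\\
\textbf{C2 (L0).} For scalar fields and every $k$, one view does not determine the field. Pairs always do.\\
\textbf{C3 (L0).} With triples, the stabilizer formula for the gauge needs no identifiability hypothesis. With fewer views it can fail: a field with trivial stabilizer can leave $O(k-3)$ under pairs, and a scalar one can leave $O(k)$ under single views.\\
\textbf{C4 (L0).} One view determines a scalar field among the $C^2$ fields that grow to infinity along rays.
\end{minipage}}
\end{center}

Two measurements suffice, under mild conditions, when the noise is independent of the state \cite{kotlarski,cgl}. They also identify a univariate Gaussian location--scale mixture \cite[Remark~2]{ritov}, which one measurement does not \cite{teicher}. Nguyen and Nguyen \cite{nn} describe the null space of that one-measurement problem by adjoint heat potentials. Three measurements are the usual requirement in nonparametric latent models \cite{hs,amr}. Vandermeulen and Scott \cite{vs} show that three is sharp for finite mixtures of linearly independent components. These negative results vary the mixing law or use unrestricted components. Our problem allows neither: the components are Gaussian, the law of their means is fixed, and each mean has exactly one covariance. The last constraint is nonlinear, and it is the main difficulty.

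The sections follow three questions. \textbf{(Q1) How many views determine the noise?} Three, or two for scalar fields (Section~\ref{sec:q1}). \textbf{(Q2) Does calibrated noise fix the frame?} With triples it does, up to its symmetries (Section~\ref{sec:q2}). \textbf{(Q3) When is one view enough?} When a scalar noise level grows with the signal (Section~\ref{sec:q3}). Section~\ref{sec:changes} draws the consequences and lists the open cases.

\section{Question 1: How many views determine the noise?}\label{sec:q1}

This section proves the view counts. The upper bounds are short. For the lower bounds we first let the covariance be random given the state. We then remove that randomness without changing the law of the views.

\subsection{Three views suffice, and two do not}
\paragraph{Notation.}
The state $Z\in\R^k$ has law $p_Z$, and the mixing $A\in\R^{n\times k}$ has full column rank. A \emph{field} is a Borel map $\Sigma$ from $\R^k$ to the positive definite $n\times n$ matrices. Fields that agree $p_Z$-a.e.\ are identified. The $M$ same-state views are
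\begin{equation}\label{eq:model}
X_m=AZ+\Sigma(Z)^{1/2}\varepsilon_m,\qquad m=1,\dots,M,
\end{equation}
where the $\varepsilon_m\sim N(0,I_n)$ and $Z$ are independent. A field is \emph{scalar} if $\Sigma=vI$ for a function $v$. Unless a mixing is named, $A=I_k$. The characteristic function of a pair at $(t_1,t_2)$ is then $\E\,h_{t,r}(Z,\Sigma(Z))$, where $t=t_1+t_2$, $r=t_1-t_2$, and
\begin{equation}\label{eq:h}
h_{t,r}(z,S)=\exp\bigl(\ii\,t\cdot z-\tfrac14t^\top St-\tfrac14r^\top Sr\bigr).
\end{equation}

\begin{theorem}[Sufficient views, L0]\label{thm:upper}
For every $p_Z$ and $A$, the law of three views determines the joint law of $(AZ,\Sigma(Z))$. Among diagonal fields, the law of two views determines it.
\end{theorem}
\begin{proof}
Put $Y=AZ$ and $S=\Sigma(Z)$, so that $S$ is a function of $Y$. Evaluate the characteristic function of the triple at
\[
(t_1,t_2,t_3)=\tfrac13(t,t,t)+\tfrac1{\sqrt2}(r,-r,0)+\tfrac{\alpha}{\sqrt6}(t,t,-2t).
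\]
The value is $\E\exp(\ii t\cdot Y-\beta\,t^\top St-\frac12r^\top Sr)$ with $\beta=\frac16+\frac{\alpha^2}2$. This is holomorphic in $\operatorname{Re}\beta>0$ and continuous as $\beta\downarrow0$, so its value at $\beta=0$ is determined. Fourier inversion in $t$ gives the measure $\E[e^{-r^\top Sr/2};Y\in\cdot\,]$. At $r=0$ this is the law of $Y$. Its densities with respect to that law, for rational $r$, give $S$ as a function of $Y$.

For diagonal $S$, a pair gives $\E\exp(\ii t\cdot Y-\sum_j\beta_jS_{jj})$ for all $\beta_j\ge t_j^2/4$. Continue analytically to all $\beta_j\ge0$ and conclude in the same way.
\end{proof}

\begin{theorem}[Insufficient views, L0]\label{thm:lower}
Let $p_Z$ have a smooth positive density $p$ on a nonempty open set $\Omega\subseteq\R^k$. Fix $\delta>0$ and any field outside $\Omega$.
\begin{enumerate}
\item[(a)] Let $k\ge3$ and let $S_0$ be positive definite. There is a continuum of distinct extensions $\Sigma$, with $\|\Sigma-S_0\|_{\rm op}\le\delta$ on $\Omega$, that all give the same law of $(X_1,X_2)$.
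\item[(b)] Let $k\ge1$. There is a continuum of distinct extensions, equal to $vI$ with $1\le v\le1+\delta$ on $\Omega$, that all give the same law of $X_1$.
\end{enumerate}
\end{theorem}

In words: both counts in Theorem~\ref{thm:upper} are sharp. The ambiguity can be confined to an arbitrarily small ball of states and an arbitrarily small range of covariances. The rest of this section proves Theorem~\ref{thm:lower}.

\subsection{Pairs miss some oscillations}
For $a,b\in\R^k$, let $\partial_a$ be the derivative in $z$ along $a$, and let $D_{ab}$ be the derivative in $S$ along $(ab^\top+ba^\top)/2$. Put $L_{ab}=4D_{ab}+\partial_a\partial_b$. For smooth compactly supported $u(z,S)$, integration by parts gives
\[
\int h_{t,r}\,L_{ab}u=(r\cdot a)(r\cdot b)\int h_{t,r}\,u .
\]
Hence $\int h_{t,r}\,P_{\xi,w}u=0$ for all $t$ and $r$, where
\begin{equation}\label{eq:P}
\begin{aligned}
P_{\xi,w}&=L_{\xi\xi}L_{ww}-L_{\xi w}^2\\
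&=4\partial_\xi^2D_{ww}-8\partial_\xi\partial_wD_{\xi w}+4\partial_w^2D_{\xi\xi}+16(D_{\xi\xi}D_{ww}-D_{\xi w}^2).
\end{aligned}
\end{equation}
So adding $P_{\xi,w}u$ to a joint density of state and covariance does not change the pair law. Every term contains a derivative in $S$, so the law of the state is also unchanged. If $\xi\perp w$ and $u$ oscillates rapidly along $\xi$, the first term dominates. It moves the covariance along $ww^\top$.

We isolate the property that the construction needs. Let $\mathcal P$ be a family of constant-coefficient differential operators in $(z,s)\in\R^k\times\R^q$, each term of which contains an $s$-derivative.
\begin{quote}
\textbf{(W)} For all $i,j\le q$, possibly equal, there are a unit vector $\xi\in\R^k$ and operators $P_d\in\mathcal P$, $d\in\{i,j\}$, such that $P_d-\partial_\xi^2\partial_{s_d}$ has order at most one in $\partial_\xi$.
\end{quote}
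The order is measured in orthonormal coordinates on $\R^k$ with first axis $\xi$. The content of (W) is that one direction $\xi$ serves two coordinates at once.

\subsection{Two coordinates at a time}
We need a class of laws for $s\in[0,1]^q$ that these oscillations can decompose into nearly deterministic pieces. Let $\mathcal F$ be the space of finite sums of functions $g_1(s_1)\cdots g_q(s_q)$ with $g_i\in C^\infty[0,1]$. Define $\mathcal F_c$ in the same way with $g_i\in C_c^\infty(0,1)$.

A \emph{product} is a function $\rho_1\otimes\dots\otimes\rho_q$ whose factors are smooth, strictly positive probability densities on $[0,1]$. A \emph{split} in coordinates $i,j$, possibly equal, is a finite convex combination $\nu=\sum_\ell c_\ell\nu_\ell$ in $\mathcal F$ whose children $\nu_\ell$ all coincide once $s_i$ and $s_j$ are integrated out. Call $\nu$ \emph{tame} if it is the root of a finite tree of splits whose leaves are products. A tame function is a strictly positive probability density. If the children of a split are tame, so is every convex combination of them.

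The lower-order terms of \eqref{eq:P} create small errors. The first lemma absorbs them.

\begin{lemma}[Openness, L0]\label{lem:open}
In every finite-dimensional affine subspace of $\{\nu\in\mathcal F:\int\nu=1\}$, the tame functions form an open set.
\end{lemma}
\begin{proof}
Adding one function to every node of a tree preserves its splits. So it suffices to treat perturbations of a product $\rho$ inside $\bigotimes_iF_i$, where each $F_i\ni\rho_i$ is finite-dimensional. In $\{g\in F_i:\int g=1\}$ choose a small simplex with $\rho_i$ in its relative interior. Its vertices are strictly positive densities and form a basis of $F_i$. In the tensor basis, unit-mass functions near $\rho$ become probability laws on a finite product set. Point masses correspond to products, integration corresponds to summation, and $\rho$ becomes a strictly positive product law.

We prove the following by induction on $|I|$, for $I\subseteq\{1,\dots,q\}$. A law $\nu$ is tame if it is deterministic outside $I$ and its marginal on $I$ is close enough to $\bigotimes_{i\in I}\rho_i$. For $I=\emptyset$ it is a point mass. For $|I|=1$, conditioning on the free coordinate is a split into point masses.

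Otherwise take distinct $i,j\in I$, put $J=I\setminus\{i,j\}$, and denote marginals by subscripts. Define
\[
\zeta=(\nu_{Ji}-\nu_J\otimes\nu_i)\otimes\nu_j-(\nu_{Jj}-\nu_J\otimes\nu_j)\otimes\nu_i,
\qquad \nu'=\nu-\zeta,\qquad\nu''=\nu+\zeta .
\]
As $\nu$ tends to the product, so do $\nu'$ and $\nu''$, which are therefore probability laws. Summing out one coordinate gives $\nu'_{Ji}=\nu_J\otimes\nu_i$ and $\nu''_{Jj}=\nu_J\otimes\nu_j$. Condition $\nu'$ on coordinate $i$ and $\nu''$ on coordinate $j$. All the resulting laws have $J$-marginal $\nu_J$, so they are the children of a split of $\nu=(\nu'+\nu'')/2$. Each has one free coordinate fewer and is close to the corresponding product. By induction each is tame.
\end{proof}

The function $u$ must have compact support, so nothing may change near the boundary of the cube. Cutting off there is not a uniformly small perturbation, and it needs a separate argument. Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$. For $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, put
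\[
Cg=\chi g+\phi\int_0^1(1-\chi)g,\qquad K_i^\chi\nu=1+C_i(\nu-1),
\]
where $C_i$ applies $C$ in coordinate $i$. The operator $C$ preserves integrals, and its values have compact support.

\begin{lemma}[Cutoff, L0]\label{lem:cut}
The map $K_i^\chi$ sends splits to splits. If $\nu$ is tame, then $K_i^\chi\nu$ is tame whenever $\int(1-\chi)$ is small enough.
\end{lemma}
\begin{proof}
The map is affine. Also, $C_i$ preserves the integral in $s_i$ and commutes with integration in the other coordinates. This proves the first claim and reduces the second to a product $\nu=\rho$. In that case
\[
K_i^\chi\rho=a\otimes\bigotimes_{j\ne i}\rho_j+b\otimes\bigotimes_{j\ne i}1,\qquad a=C\rho_i,\quad b=1-C1,
\]
with $\int a=1$ and $\int b=0$. Fix $\eta>0$ so small that $\rho_j^+=\rho_j+\eta(\rho_j-1)$ and $\rho_j^-=1-\eta(\rho_j-1)$ are strictly positive for all $j$. With $c_+=\frac{1+\eta}{1+2\eta}$ and $c_-=\frac{\eta}{1+2\eta}$,
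\[
\rho_j=c_+\rho_j^++c_-\rho_j^-,\qquad 1=c_-\rho_j^++c_+\rho_j^- .
\]
Thus, for $\kappa>0$ and functions $F,G$ of the coordinates other than $i$ and $j$,
\[
a\otimes F\otimes\rho_j+\kappa\,b\otimes G\otimes1=\sum_\pm c_\pm\Bigl(a\otimes F+\kappa\frac{c_\mp}{c_\pm}\,b\otimes G\Bigr)\otimes\rho_j^\pm .
\]
This is a split in coordinates $i,j$, because both children integrate to $F$. Apply it to each $j\ne i$ in turn. The leaves are $(a+\kappa b)\otimes\bigotimes_{j\ne i}\rho_j^\pm$, where $\kappa$ ranges over finitely many positive numbers that do not depend on $\chi$. Finally,
\[
a+\kappa b=\chi\rho_i+\kappa(1-\chi)+\phi\int(1-\chi)(\rho_i-\kappa)
\]
has integral one and is strictly positive when $\int(1-\chi)$ is small. So every leaf is a product.
\end{proof}

\subsection{The randomness can be removed}
Let $\mathcal N$ be the span of the functions $Pu$ with $P\in\mathcal P$ and $u\in C_c^\infty(\Omega\times(0,1)^q)$. A \emph{subsolution} is a finite sum
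\[
f(z,s)=1+\sum_\ell\alpha_\ell(z)g_\ell(s),\qquad\alpha_\ell\in C_c^\infty(\Omega),\quad g_\ell\in\mathcal F_c,
\]
such that $f_z=f(z,\cdot)$ is tame for every $z$ and $p(f-1)\in\mathcal N$. The constant $1$ is a subsolution. The functions $f_z$ lie in a compact set of tame functions in a finite-dimensional space. Lemma~\ref{lem:open} therefore shows that
\begin{equation}\label{eq:perturb}
f+\epsilon\,p^{-1}P(\alpha\otimes g)\quad\text{is a subsolution for small }|\epsilon|,
\end{equation}
for any $P\in\mathcal P$, $\alpha\in C_c^\infty(\Omega)$ and $g\in\mathcal F_c$.

Identify $f$ with the measure $1_\Omega\,pf\,dz\,ds$ on $\R^k\times[0,1]^q$, and let $\mathcal X$ be the weak closure of the subsolutions. All these measures have the same first marginal, so $\mathcal X$ is compact and metrizable. Call an element of $\mathcal X$ \emph{deterministic} if it is carried by the graph of a Borel map $\Omega\to[0,1]^q$.

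\begin{proposition}[Purification, L0]\label{prop:pure}
Under \textup{(W)}, the deterministic elements form a dense $G_\delta$ subset of $\mathcal X$, with the cardinality of the continuum.
\end{proposition}

The proof is in Appendix~\ref{app:pure}. It realizes a tree of splits one level at a time, by faster and faster oscillations in $z$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $q=k(k+1)/2$. Choose unit vectors $w_1,\dots,w_q$ such that the matrices $w_iw_i^\top$ form a basis of the symmetric matrices. Use the coordinates
\[
S(s)=S_0+\frac\delta q\sum_{i=1}^qs_i\,w_iw_i^\top,
\]
in which $D_{w_iw_i}=(q/\delta)\partial_{s_i}$. Let $\mathcal P$ consist of the operators $\frac{\delta}{4q}P_{\xi,w_i}$ for unit vectors $\xi\perp w_i$. Since $k\ge3$, any $w_i$ and $w_j$ have a common unit normal, so \eqref{eq:P} gives (W). This is the only use of $k\ge3$.

Each $h_{t,r}(z,S(s))$ is bounded and continuous on $\R^k\times[0,1]^q$, and it annihilates $\mathcal N$. Its integral is therefore constant on $\mathcal X$. The deterministic elements of $\mathcal X$ give a continuum of distinct fields with one pair law.

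(b) Take $q=1$, $v=1+\delta s$, and the single operator
\begin{equation}\label{eq:heat}
P=(\Delta_z+2\delta^{-1}\partial_s)\,\partial_s ,
\end{equation}
which satisfies (W). Integration by parts gives $\int e^{\ii t\cdot z-v|t|^2/2}Pu=0$ for every $t$. So the law of one view is constant on $\mathcal X$, and Proposition~\ref{prop:pure} applies again.
\end{proof}

\section{Question 2: Does calibrated noise fix the frame?}\label{sec:q2}

Now the field is known and the frame is not. Following \cite{li}, let $\Stab(p_Z)$ be the group of $Q\in O(k)$ that preserve $p_Z$, and put
\[
H_\Sigma=\{Q\in O(k):\Sigma(Q^\top z)=\Sigma(z)\text{ for }p_Z\text{-a.e. }z\}.
\]
Let $\Res_M$ be the set of $Q\in\Stab(p_Z)$ such that replacing $A$ by $AQ$ in \eqref{eq:model} leaves the law of $M$ views unchanged. It always contains $\Stab(p_Z)\cap H_\Sigma$. For unconstrained mixings, Proposition~3 of \cite{li} asserts equality under its identifiability hypothesis.

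\begin{theorem}[Residual gauge, L0]\label{thm:gauge}
\leavevmode
\begin{enumerate}
\item[(a)] For every $p_Z$, $A$ and $\Sigma$, $\Res_3=\Stab(p_Z)\cap H_\Sigma$. For diagonal fields, $\Res_2$ is the same set.
\end{enumerate}
Now let $p_Z=N(0,I_k)$, $A=I_k$ and $\delta>0$.
\begin{enumerate}
\item[(b)] For $k\ge4$, some field with $\|\Sigma-I\|_{\rm op}\le\delta$ has $H_\Sigma=\{I\}$ and $\Res_2\supseteq O(k-3)\oplus I_3$.
\item[(c)] For every $k$, some scalar field with $1\le v\le1+\delta$ has $H_\Sigma=\{I\}$ and $\Res_1=O(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $Q$ is residual, Theorem~\ref{thm:upper} shows that $(AQZ,\Sigma(Z))$ and $(AZ,\Sigma(Z))$ have the same law. Since $A$ is injective, $\Sigma(Q^\top z)=\Sigma(z)$ almost everywhere.

(b) Apply Theorem~\ref{thm:lower}(a) to $N(0,I_3)$, with $\Omega$ the unit ball. It gives distinct fields $\sigma_0,\sigma_1$ on $\R^3$ that have the same pair law and are within $\delta/2$ of $I_3$ on the ball. Outside the ball, let both equal $I_3+\delta\operatorname{diag}(c(y_1),c(y_2),c(y_3))$, with $c:\R\to(\frac12,1)$ strictly increasing. Write $z=(x,y)\in\R^{k-3}\times\R^3$, let $B=\prod_{j=1}^{k-3}[0,j]$, and set
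\[
\Sigma(x,y)=I_{k-3}\oplus\sigma_{1_B(x)}(y).
\]
Given $x$, the two blocks of the pair are independent, and the law of the $y$-block does not depend on $x$. The blocks are therefore independent unconditionally. This remains true under a mixing $Q'\oplus I_3$, which changes the law of neither block. Hence $Q'\oplus I_3\in\Res_2$ for every $Q'\in O(k-3)$.

Let $Q\in H_\Sigma$. When $|y|>1$, the value $\Sigma(x,y)$ determines $y$. So $Q^\top$ preserves the $y$-component on a set of positive measure, and hence $Q=Q'\oplus I_3$. The fields $\sigma_0$ and $\sigma_1$ differ on a set of positive measure, so $Q'$ preserves $B$. The edges of $B$ at the origin have distinct lengths, which forces $Q'=I$.

Part (c) is proved in Appendix~\ref{app:scalar}.
\end{proof}

\begin{remark}[The group in (b) cannot be $O(k-1)$, L0]
Let $\Sigma$ be bounded, put $F(t)=\E[e^{\ii t\cdot Z}\Sigma(Z)]$, and let $\Gamma\subseteq\Res_2$ be a group. The function $\E h_{t,r}$ is entire in $r$, and its gradient at $r=\ii t$ is $-\frac\ii2F(t)t$. Hence $F(Q^\top t)t=F(t)t$ for $Q\in\Gamma$. For $t'$ and $t''$ in one orbit, $F(t')-F(t'')$ therefore annihilates the whole orbit. If almost every orbit spans $\R^k$, then $F$ is $\Gamma$-invariant and $\Gamma\subseteq H_\Sigma$. This applies to $\Gamma=O(k-1)\oplus1$.
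\end{remark}

\section{Question 3: When is one view enough?}\label{sec:q3}

The fields constructed so far are only known to be measurable. For a single view, smoothness does not restore identifiability of matrix fields. For scalar fields, a condition on shape does.

\subsection{A smooth field with a continuous gauge}
\begin{proposition}[L0]\label{prop:smooth}
Let $k=2m+1\ge3$, $p_Z=N(0,I_k)$ and $\Sigma(z)=e^{z_1}I+zz^\top$. Then $H_\Sigma=\{I\}$. All mixings $A=1\oplus J$, with $J\in O(2m)$ and $J^\top=-J$, give the same law of $X_1$. They form a manifold of dimension $m(m-1)$.
\end{proposition}
\begin{proof}
Write the noise as $gZ+e^{Z_1/2}\varepsilon$ with an independent $g\sim N(0,1)$, and write $Z=(Z_1,Z')$. Given $(Z_1,g)$, the vector $(J+gI)Z'$ is $N(0,(1+g^2)I)$ for every $J$. So the law of $X_1$ does not depend on $J$. These matrices $J$ form the space $O(2m)/U(m)$, of dimension $m(m-1)$.

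If $Q\in H_\Sigma$, comparing smallest eigenvalues gives $(Q^\top z)_1=z_1$. Then $Q^\top z=\pm z$, and the sign is $+$ when $z_1\ne0$. Thus $Q=I$.
\end{proof}

\subsection{Noise that grows with the signal}
Call $v:\R^k\to(0,\infty)$ \emph{outward increasing} if it is $C^2$, is nondecreasing along every ray from the origin, and tends to infinity as $|z|\to\infty$. It need not be radial or convex.

\begin{theorem}[One view, L0]\label{thm:one}
Let $\E|Z|<\infty$, and let $v_1$ and $v_2$ be outward increasing. If $Z+\sqrt{v_1(Z)}\,\varepsilon$ and $Z+\sqrt{v_2(Z)}\,\varepsilon$ have the same law, then $v_1=v_2$ $p_Z$-a.e. Consequently $\Res_1=\Stab(p_Z)\cap H_\Sigma$ whenever $A$ is invertible and $\Sigma=vI$ with $v$ outward increasing.
\end{theorem}

The proof, in Appendix~\ref{app:one}, treats variance as time for a Brownian motion and stops that motion on the graph of $\min(v_1,v_2)$. It needs no density for $p_Z$.

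\subsection{The ledger}
Table~\ref{tab:ledger} refines the heteroscedastic row of the ledger in \cite{li} by the number of views.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Class of fields & One view & Pairs & Triples\\
\midrule
All Borel fields, $k\ge3$ & no & no & yes\\
All Borel fields, $k=2$ & no & open & yes\\
Diagonal or scalar Borel fields, any $k$ & no & yes & yes\\
Outward increasing scalar fields, any $k$ & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{Does the law of the views determine the field within its class? The world law is known and has a smooth positive density and a finite mean. Wherever the entry is ``yes,'' the residual gauge is exactly $\Stab(p_Z)\cap H_\Sigma$.}\label{tab:ledger}
\end{table}

\section{What changes for the gauge ledger and for JEPA}\label{sec:changes}

\textbf{What can be claimed.} Proposition~3 of \cite{li} is conditional, and nothing here contradicts it. Its hypothesis cannot be dropped for one or two views. For Gaussian noise and three views of one sensor, it is unnecessary. Any population objective built from same-state positives and independent negatives is a function of the pair law. No such objective can separate the frames in Theorem~\ref{thm:gauge}(b), whatever the encoder.

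\textbf{Two boundaries.} The counterexamples for pairs are obtained by Baire category, and we claim no continuity for them. The positive results concern population laws and give no rates.

\textbf{What remains open.} We do not know whether pairs determine a Borel field when $k=2$. There two independent vectors have no common normal, so (W) fails for \eqref{eq:P}. We also do not know whether pairs determine continuous or smooth matrix fields for $k\ge2$.

\textbf{Sources.} The scheme of subsolutions, localized oscillations and Baire category is that of convex integration \cite{ms,ds}. Trees of splits play the role of laminates, with whole conditional laws in place of matrices. Removing randomization under finitely many integral constraints is classical \cite{dww}; here the constraints form a continuum. For $k=1$, the heat operator in \eqref{eq:heat} and the potential in Appendix~\ref{app:one} are those of \cite{nn}. Theorem~\ref{thm:one} is a parabolic relative of Novikov's uniqueness theorem for star-shaped bodies \cite{novikov}. Its first step is a case of backward uniqueness \cite{ess}, which we prove directly.

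Calibrated noise is thus a reliable source of a frame only together with enough views of each state. For general Gaussian noise that number is three.

\appendix
\section{Proofs}
This appendix proves Proposition~\ref{prop:pure}, Theorem~\ref{thm:gauge}(c) and Theorem~\ref{thm:one}.

\subsection{Purification (Proposition~\ref{prop:pure})}\label{app:pure}
Let $\mathcal T$ be the set of tame functions in $1+\mathcal F_c$. Let $V_0(\nu)\le q$ be the trace of the covariance of a density $\nu$. For $\nu\in\mathcal T$, define
\[
V_{n+1}(\nu)=\inf\sum_\ell c_\ell V_n(\nu_\ell),
\]
where the infimum runs over splits of $\nu$ with children in $\mathcal T$. The split with one child is allowed, so $V_{n+1}\le V_n$. By Lemma~\ref{lem:open}, a small perturbation of $\nu$ can be added to all children of a split. By induction, each $V_n$ is upper semicontinuous on the part of $\mathcal T$ in any finite-dimensional space.

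\emph{Step 1: $V_n(\nu)\to0$ for every $\nu\in\mathcal T$.}
Fix $\epsilon>0$ and a tree for $\nu$. Let $(\psi_\ell)$ be a fine smooth partition of unity on $[0,1]$. A factor $\rho_i$ of a leaf decomposes as
\[
\rho_i=\sum_\ell c_\ell\Bigl((1-\eta)\frac{\psi_\ell\rho_i}{c_\ell}+\eta\rho_i\Bigr),\qquad c_\ell=\int\psi_\ell\rho_i .
\]
Use this in each coordinate, with $\eta>0$ small. It extends the tree to one whose leaves are products with $V_0<\epsilon$.

Now apply $K_1^{\chi_1},\dots,K_q^{\chi_q}$ to all nodes, choosing each $\chi_i$ after the previous ones. Take $\chi_i=1$ on a large enough compact subinterval of $(0,1)$. The root is then unchanged, because $\nu-1$ has compact support. By Lemma~\ref{lem:cut}, the finitely many nodes remain tame and the splits remain splits. The leaves keep $V_0<\epsilon$, because $\|Cg-g\|_1\le2\int(1-\chi)|g|$. After the last cutoff, every node lies in $\mathcal T$. Hence $V_n(\nu)<\epsilon$ once $n$ is at least the depth of the tree.

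\emph{Step 2: one level of splits can be realized.}
Let $f$ be a subsolution, $n\ge0$ and $\epsilon>0$. We construct subsolutions $f^\lambda$ that converge weakly to $f$ as $\lambda\to\infty$ and satisfy
\begin{equation}\label{eq:step}
\limsup_{\lambda\to\infty}\int_\Omega p\,V_n(f^\lambda_z)\,dz\le\int_\Omega p\,V_{n+1}(f_z)\,dz+(3+3q)\epsilon .
\end{equation}
The function $z\mapsto V_{n+1}(f_z)$ is bounded and upper semicontinuous. So it has a bounded continuous majorant $U$ with $\int_\Omega pU\le\int_\Omega pV_{n+1}(f_z)+\epsilon$.

For $z_0\in\Omega$, choose a split $f_{z_0}=\sum_\ell c_\ell\nu_\ell$ in $\mathcal T$ with $\sum_\ell c_\ell V_n(\nu_\ell)<U(z_0)+\epsilon$. Put $\zeta_\ell=\nu_\ell-f_{z_0}\in\mathcal F_c$, so that $\sum_\ell c_\ell\zeta_\ell=0$. On every small enough closed ball $B\subset\Omega$ centered at $z_0$,
\begin{equation}\label{eq:ball}
f_z+\zeta_\ell\in\mathcal T,\qquad V_n(f_z+\zeta_\ell)<V_n(\nu_\ell)+\epsilon,\qquad\sum_\ell c_\ell V_n(\nu_\ell)<U(z)+\epsilon .
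\end{equation}
By Vitali's covering theorem, finitely many disjoint balls of this kind cover $\Omega$ up to $p$-mass $\epsilon$. We modify $f$ in each ball separately.

Fix one ball $B$, with its split in coordinates $i,j$. Write
\[
\zeta_\ell=\Bigl(\zeta_\ell-\phi(s_i)\int\zeta_\ell\,ds_i\Bigr)+\phi(s_i)\int\zeta_\ell\,ds_i .
\]
The first term integrates to zero in $s_i$. The second integrates to zero in $s_j$, and vanishes if $i=j$. Taking antiderivatives gives $\zeta_\ell=\sum_{d\in\{i,j\}}\partial_{s_d}b_{\ell d}$ with $b_{\ell d}\in\mathcal F_c$.

Choose $\alpha\in C_c^\infty(\operatorname{int}B)$ with $0\le\alpha\le1$, equal to $1$ outside an $\epsilon$-fraction of the $p$-mass of $B$. Choose smooth $1$-periodic functions $\vartheta_\ell\ge0$ with sum $1$, such that $\vartheta_\ell$ has mean $c_\ell$ and equals $1$ on an interval of length $(1-\epsilon)c_\ell$. Mollified indicators of consecutive intervals will do. Let $\Theta_\ell$ be periodic with $\Theta_\ell''=\vartheta_\ell-c_\ell$. With $\xi$ and $P_d$ from (W), set
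\[
f^\lambda=f+\frac1p\sum_{\ell,d}P_d\Bigl[\lambda^{-2}\,\Theta_\ell(\lambda\,\xi\cdot z)\,\alpha(z)p(z)\,b_{\ell d}(s)\Bigr].
\]
Then $p(f^\lambda-f)\in\mathcal N$ and $\int f_z^\lambda\,ds=1$. By (W) and $\sum_\ell c_\ell\zeta_\ell=0$,
\begin{equation}\label{eq:main}
f_z^\lambda=\sum_\ell\bigl[(1-\alpha(z))c_\ell+\alpha(z)\vartheta_\ell(\lambda\,\xi\cdot z)\bigr](f_z+\zeta_\ell)+O(\lambda^{-1}).
\end{equation}
The error is uniform in $z$. It lies in the span of finitely many derivatives of the $b_{\ell d}$, a space that does not depend on $\lambda$.

The main term of \eqref{eq:main} is a convex combination of the tame children of one split. As $z$ ranges over $B$, all such combinations form a compact set of tame functions, independent of $\lambda$. By Lemma~\ref{lem:open}, $f^\lambda$ is a subsolution for large $\lambda$. It converges weakly to $f$ because $\vartheta_\ell$ has mean $c_\ell$.

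By \eqref{eq:ball}, upper semicontinuity and compactness, for large $\lambda$ we have $V_n(f_z^\lambda)<V_n(\nu_\ell)+\epsilon$ wherever $\alpha=\vartheta_\ell=1$. The remaining part of $B$ has at most a $2\epsilon$-fraction of its mass in the limit, and $V_n\le q$ there. Hence
\[
\limsup_{\lambda\to\infty}\int_Bp\,V_n(f_z^\lambda)\le\int_Bp\,(U+2\epsilon+2q\epsilon).
\]
Summing over the balls and adding $q\epsilon$ for the uncovered set gives \eqref{eq:step}.

\emph{Step 3: category.}
For $\mu\in\mathcal X$, let
\[
V(\mu)=\inf_m\int|s-m(z)|^2\,d\mu,
\]
where $m$ ranges over bounded continuous maps. This is the mean conditional variance of $s$ given $z$. It vanishes exactly when $\mu$ is deterministic, and $V(f)=\int_\Omega pV_0(f_z)$ for a subsolution. As an infimum of weakly continuous functions, $V$ is upper semicontinuous. So $\{V<\epsilon\}$ is open in $\mathcal X$.

This set is also dense. Given a subsolution $f$, Step~1 and dominated convergence give $n$ with $\int_\Omega pV_n(f_z)<\epsilon/2$. Applying Step~2 $n$ times, with small errors, gives a subsolution with $V<\epsilon$ in any prescribed weak neighborhood of $f$. By Baire's theorem, $\{V=0\}$ is a dense $G_\delta$.

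A nonzero constant-coefficient operator is injective on compactly supported functions. So \eqref{eq:perturb} shows that $\mathcal X$ has no isolated points. A dense $G_\delta$ in a nonempty compact metric space without isolated points has the cardinality of the continuum. \qed

\subsection{A scalar field with full gauge (Theorem~\ref{thm:gauge}(c))}\label{app:scalar}
Use \eqref{eq:heat} with $\Omega=\R^k$. Every element of $\mathcal X$ gives the same law of $X_1$ as the subsolution $1$, and that law is rotation invariant. For a deterministic element $v$, the view $QZ+\sqrt{v(Z)}\,\varepsilon$ has the law of $QX_1$. Hence $\Res_1=O(k)$. It remains to choose $v$ with trivial stabilizer.

Fix a nonzero radial $\theta\in C_c^\infty(\R^k)$. For $\mu\in\mathcal X$, put
\[
b(\mu)=\int s\,\theta(z)\,z\,d\mu,\qquad G(\mu)=\int s\,\theta(z)\,zz^\top d\mu .
\]
If $\int g=1$, then $\int s\,\psi(z)\,P(\alpha\otimes g)=-\int\alpha\,\Delta\psi$ for smooth $\psi$. The functions $\Delta(\theta z_i)$ and $\Delta(\theta z_iz_j)$, $i\le j$, are linearly independent, because a compactly supported harmonic function is zero. So \eqref{eq:perturb} can move $(b,G)$ in any direction.

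At the subsolution $1$, $b=0$ and $G$ is a multiple of $I$. Hence some subsolution has $G$ with simple spectrum and $b$ orthogonal to no eigenvector of $G$. This condition is weakly open, so by Proposition~\ref{prop:pure} some deterministic element satisfies it. Any $Q\in H_\Sigma$ commutes with its $G$ and fixes its $b$. Thus $Q=I$. \qed

\subsection{One view (Theorem~\ref{thm:one})}\label{app:one}
Put $w=\min(v_1,v_2)$ and $E=\{(x,r):0<r<w(x)\}$. Let $\pi$ be the law of $(Z,v_1(Z))$ minus the law of $(Z,v_2(Z))$. It is carried by $\{(z,s):s\ge w(z)\}$, and the hypothesis says that
\begin{equation}\label{eq:null}
\int e^{-\ii\xi\cdot z-s|\xi|^2/2}\,d\pi(z,s)=0\qquad\text{for all }\xi\in\R^k .
\end{equation}
Let $\gamma_t$ be the $N(0,tI)$ density, and define $U(x,r)=\int_{s>r}\gamma_{s-r}(x-z)\,d\pi(z,s)$.

\emph{Step 1: $U=0$ on $E$.}
Fix $r>0$ and put $f=U(\cdot,r)\in L^1$. Take an open half-space that misses the compact set $\{w\le r\}$. After a rigid motion it is $\{x_1>0\}$. By \eqref{eq:null},
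\[
\hat f(\xi)=-\int_{s\le r}e^{-\ii\xi\cdot z+(r-s)|\xi|^2/2}\,d\pi(z,s),
\]
and $z_1\le0$ in this integral. Fix $\xi_2,\dots,\xi_k$. The right side extends to a function $F(\zeta)$ of $\xi_1=\zeta$ that is holomorphic in the upper half-plane and continuous on its closure. It satisfies $|F(\zeta)|\le C\exp(\frac r2\max\{\operatorname{Re}\zeta^2,0\})$. So $F$ is bounded for $\pi/4\le\arg\zeta\le3\pi/4$. It is also bounded on the real line, by $\|f\|_1$. The Phragm\'en--Lindel\"of principle bounds it in the two remaining sectors, which have opening $\pi/4$.

The transform of $f1_{x_1>0}$ is bounded and holomorphic in the lower half-plane. On the real line it equals $F$ minus the transform of $f1_{x_1<0}$, and both of these are bounded and holomorphic in the upper half-plane. It therefore extends to a bounded entire function, which is zero by the Liouville and Riemann--Lebesgue theorems. So $f=0$ on the half-space, and hence outside a large ball.

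On $E$, the function $U$ solves $\partial_rU+\frac12\Delta U=0$, so it is real analytic in $x$. Every component of $\{w>r\}$ is unbounded, because $w$ is nondecreasing along rays. Hence $f=0$ on $\{w>r\}$.

\emph{Step 2: stopping on the graph.}
From $(z,s)$ with $s\ge w(z)$, run $W_t=(z+B_t,s-t)$, where $B$ is a Brownian motion. Let $\tau=\inf\{t>0:W_t\in E\}$. Since $w$ is positive and continuous, $\tau<s$ and $W_\tau$ lies on the graph of $w$. We claim that
\begin{equation}\label{eq:sweep}
\int\E_{z,s}\,\psi(z+B_\tau)\,d\pi(z,s)=0\qquad\text{for all }\psi\in C_c(\R^k),\ \psi\ge0 .
\end{equation}
Choose a continuous, compactly supported $\Psi\ge0$ with $\Psi(z,w(z))=\psi(z)$. Write $\mathcal Gg(z,s)=\E\int_0^sg(W_t)\,dt$. If $g\ge0$ vanishes off $E$ and $\mathcal Gg$ is bounded, then Fubini's theorem and Step~1 give $\int\mathcal Gg\,d\pi=\iint gU=0$. Let $T_t=\int_0^t1_E(W_u)\,du$, and define
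\[
h_n(z,s)=\E\int_0^sn1_E(W_t)\,e^{-nT_t}\,\Psi(W_t)\,dt .
\]
Then $0\le h_n\le\sup\Psi$, and the Markov property gives $h_n+\mathcal G(n1_Eh_n)=\mathcal G(n1_E\Psi)$. The right side is bounded, so $\int h_n\,d\pi=0$. Since $E$ is open, $T_t>0$ for every $t>\tau$. The measure $n1_E(W_t)e^{-nT_t}dt$ therefore tends to the unit mass at $\tau$. Thus $h_n\to\E\Psi(W_\tau)$, and dominated convergence gives \eqref{eq:sweep}.

\emph{Step 3: comparison.}
Suppose that $w$ is $C^2$ near $z$, and start at $(z,w(z))$. For a small constant $c>0$ and all small $t$, the event $\{\nabla w(z)\cdot B_t\ge0,\ |B_t|^2\le ct\}$ implies $W_t\in E$. Its probability is positive and does not depend on $t$. By Blumenthal's zero--one law, $\tau=0$ almost surely. This applies wherever $v_1\ne v_2$.

Let $p_+$ and $p_-$ be the restrictions of $p_Z$ to $\{v_1<v_2\}$ and $\{v_2<v_1\}$. Let $\nu_\pm$ be the distribution of $z+B_\tau$ when $z\sim p_\pm$ and $s=\max(v_1,v_2)(z)$. Then \eqref{eq:sweep} reads
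\[
\nu_+-\nu_-=p_+-p_- .
\]
The measures $p_+$ and $p_-$ are mutually singular, so $\nu_+\ge p_+$. The total masses agree, so $\nu_+=p_+$.

Take $\Phi(z)=\sqrt{1+|z|^2}$, which is $p_Z$-integrable and has $\Delta\Phi>0$. A path that starts strictly above the graph has $0<\tau<s$. Hence
\[
\E\Phi(z+B_\tau)-\Phi(z)=\tfrac12\E\int_0^\tau\Delta\Phi(z+B_t)\,dt>0 .
\]
This contradicts $\nu_+=p_+$ unless $p_+=0$. Likewise $p_-=0$, so $v_1=v_2$ almost everywhere.

For the statement on $\Res_1$, apply this result to the law of $AZ$ and the outward increasing functions $v(A^{-1}y)$ and $v(Q^\top A^{-1}y)$. \qed

\end{document}
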